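# Herding in Multi Agent Multi Armed Bandit Problems: The Exact Value of Random Communication for Small Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of Upper Confidence Bound (UCB) agents share their rewards over a changing graph. Agents that pick the same option in the same round get the same reward, so all but one of these picks are redundant. This paper asks how much of the value of communication is lost in this way. When the gap $\Delta$ of an option is small relative to the noise level $\sigma$, almost all of it is lost. No communication policy with noisy links, however it uses the past, saves more than a fraction $O(1/\log(\sigma/\Delta))$ of the asymptotic regret of an isolated agent. For Erdős–Rényi communication this order is attained, and the constant is found in closed form for every group size and every edge probability in $(0,1)$.

## I. Introduction

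In a multi armed bandit problem an agent chooses repeatedly among options with unknown mean rewards. Lai and Robbins [1] showed that regret logarithmic in the horizon $T$ is unavoidable, and UCB rules attain this order [2]. For a single UCB agent the number of suboptimal picks obeys a strong law [3], [4]. These picks come in bursts, because a lucky reward invites another pick [5].

Agents that observe one another can divide the cost of exploring. Kolla et al. [6] bound the regret of UCB agents on a fixed graph. Madhushani and Leonard [7] treat $d$-regular graphs whose links work with probability $p$, and give a bound that improves on isolated agents by the factor $1+pd$. General graphs with failing links are treated in [8]. The models of [6], [7] give independent rewards to agents that pick the same option.

Pankayaraj and Maithripala [9] study a model in which each option has one reward per round and duplicate picks are counted once. They prove logarithmic regret bounds even when the graph depends on the past. The benefit of communication enters their bounds through a factor that is not evaluated, essentially the fraction of an agent's samples that it collects itself. They argue, with support from simulations, that regret first falls and then rises with connectivity, because highly connected agents act alike. A different way in which communication can raise regret appears in [10].

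This paper asks how often suboptimal picks are redundant in the model of [9]. One expects the answer to be "almost never" unless the graph is nearly complete. Each agent explores in only $O(\log T)$ of the $T$ rounds, and the agents hold different data. On Erdős–Rényi (ER) graphs with $n$ agents, this would divide the regret by $1+(n-1)p$.

We show that this is right for large gaps and wrong for small ones. As $\Delta/\sigma\to0$, almost every round in which some agent picks the option is a round in which all $n$ agents pick it. This holds for every history dependent policy whose links are independent given the past, with probabilities bounded away from 0 and 1. For ER graphs with $0<p<1$, the fraction of the asymptotic regret saved by communication is
$$
\frac{\Lambda_n(p)+o(1)}{\log(\sigma/\Delta)},\qquad 
\Lambda_n(p)\triangleq\cot^2\theta_{n-1}\sum_{m=1}^{n-1}\frac{\theta_m\tan\theta_m}{m+1},\qquad \theta_m\triangleq\arcsin\big((1-p)^{m/2}\big). \tag{1}
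$$
In particular, the gap independent improvement of [7] has no analogue for common rewards. We know of no earlier lower bound or exact constant for this effect.

The proofs reduce the agents to random walks that interact through their ranks, loosely resembling the Atlas models of [11]. We then set the average drift of suitable test functions to zero, as is done in queueing theory [12].

Section II defines the problem. Section III treats general noisy policies and Section IV treats ER policies. The proofs are in the appendix.

## II. The Multi Agent Bandit Problem with Common Rewards

There are $n\ge2$ agents and $n_O\ge 2$ options.

**Assumption 1.** Every agent that picks option $i$ in round $t$ gets the reward $X_i^t=\mu_i+\sigma\xi_i^t$. The $\xi_i^t$ are i.i.d. copies of a variable $\xi$ with mean 0, variance 1 and a bounded density, and $Ee^{\lambda\xi}\le e^{\nu\lambda^2/2}$ for all real $\lambda$. There is a unique best option $*$, and $\Delta_i\triangleq\mu_*-\mu_i$. As its prior belief, each agent starts with one private independent sample of each option.

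Agent $j$ *receives* $X_i^t$ if it or one of its neighbors in round $t$ picks $i$. Let $N_{ij}(t)$ and $\widehat X_{ij}^t$ be the number and the mean of the samples of $i$ that $j$ holds after round $t$.

**Definition 1.** In round $t+1$ agent $j$ picks the option that maximizes
$$Q_{ij}^t\triangleq\widehat X_{ij}^t+\sqrt{\Psi(t)/N_{ij}(t)},$$
where $\Psi(t)=\alpha\log\max(t,1)$ and $\alpha>4\nu\sigma^2$.

The condition on $\alpha$ is weaker than the one in [9].

**Definition 2.** A *communication policy* draws the graph of round $t$, directed or undirected, from a law that may depend on the whole past. Given the past, the graph is independent of the rewards of round $t$. The policy is *$\varepsilon$-noisy* if, given the past, the links are independent and each has probability in $[\varepsilon,1-\varepsilon]$. It is *ER$(p)$* if they are independent and each has probability $p$.

As in [9], the *self regret* $R^s_{ij}(T)$ is $\Delta_i$ times the expected number of rounds up to $T$ in which $j$ picks $i$. The *communication regret* $R^c_{ij}(T)$ is $\Delta_i$ times the expected number of rounds in which $j$ receives a sample of $i$ without picking it. A large communication regret means that communication is useful. Both are compared with
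$$R_i^0(T)\triangleq\Psi(T)/\Delta_i ,$$
the asymptotic regret of an isolated agent (Theorem 2(a) with $p=0$).

## III. Herding Under Noisy Communication Policies

Fix an option $i\ne *$ and put
$$\Delta=\Delta_i,\qquad \delta\triangleq\Delta/(2\sigma),\qquad L\triangleq\log(1/\delta).$$
Positive constants $c,C$ depend only on $n$, the law of $\xi$, and $\varepsilon$ or $p$. Define
$$A_{ij}(t)\triangleq N_{ij}(t)(\mu_*-\widehat X_{ij}^t),\qquad \tau_{ij}(t)\triangleq A_{ij}(t)^2/N_{ij}(t).$$
When $A_{ij}>0$, the *threshold* $\tau_{ij}$ is the value of $\Psi$ at which $Q_{ij}$ reaches $\mu_*$.

Call a round in which somebody picks $i$ a *step*, and number the steps $u=0,1,\dots$. Let $e(u)\in\{0,1\}^n$ indicate who receives the sample at step $u$. Let $Z(u)$ be $\delta$ minus the noise $\xi$ of that sample. Let $V_j(u)$ be the value of $\tau_{ij}/(2\sigma\Delta)$ just before step $u$, and set
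$$\ell(u)\triangleq\max_{v\le u}\min_jV_j(v),\qquad w_j(u)\triangleq V_j(u)-\ell(u),\qquad a(u)\triangleq\#\{j:w_j(u)\le0\}.$$
For $y\in\mathbb R^n$ write $\Gamma(y)\triangleq y-(\min_j y_j)^+\mathbf 1$.

**Lemma 1.** *Under any communication policy the following hold almost surely.*

*(a) $N_{ij}(t)\ge(1-o(1))\Psi(t)/\Delta^2$, with asymptotic equality along the rounds in which $j$ picks $i$. The number of such rounds up to $T$ is at most $4\Psi(T)/\Delta^2+Y$, where $Y$ is integrable and does not depend on $T$.*

*(b) For all large $u$, the $w_j(u)$ are distinct and the agents that pick $i$ at step $u$ are exactly those with $w_j(u)\le0$. In particular $a(u)=1$ if $\ell(u)>\ell(u-1)$.*

*(c) With errors $|r(u)|=o(1)(1+Z(u)^2)$,*
$$V(u+1)=V(u)+Z(u)e(u)+r(u),\qquad w(u+1)=\Gamma\big(w(u)+Z(u)e(u)+r(u)\big).$$

When a single step is discussed, the agents are relabelled so that $w_1<\dots<w_n$. Put
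$$D_m\triangleq w_{m+1}-w_1\ \ (0\le m<n),\qquad D_n\triangleq\infty,\qquad \omega\triangleq\frac{\mathbb I_{\{a<n\}}}{1+D_a}.$$

Let $E_u$ denote expectation given the past before step $u$. Under it, $Z$ has mean $\delta$ and variance 1 and is independent of $e$. For a Lipschitz function $F$ define
$$\mathcal LF\triangleq E_uF(\Gamma(w+Ze))-F(w),\qquad \mathcal BF\triangleq E_u\big[F(w+Ze)-F(w)-Z\,\nabla F(w)\cdot e\big].$$
The second quantity is used for convex $F$, with $\nabla F$ a subgradient, and is then nonnegative. Call $F$ *shift invariant* if $F(y+s\mathbf 1)=F(y)$ for all $s$.

For a bounded sequence $g(u)$, let $\langle g\rangle$ be the limit of $U^{-1}\sum_{u<U}g(u)$ along a free ultrafilter. Every limit point of these averages arises in this way. Statements about $\langle\cdot\rangle$ hold almost surely, for all ultrafilters at once, with deterministic constants. The fraction of steps that are not unanimous is
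$$b\triangleq\langle\mathbb I_{\{a<n\}}\rangle .$$

**Lemma 2.** *Let $F$ be Lipschitz.*

*(a) $\sum_{u<U}\mathcal LF=F(w(U))+o(U)$. Under ER$(p)$, $w(U)=o(U)$, and so $\langle\mathcal LF\rangle=0$.*

*(b) If $F$ is convex, then $\langle\mathcal BF\rangle\le C\delta\operatorname{Lip}F$. If also $F$ is shift invariant and the policy is ER$(p)$, then $\langle\mathcal BF\rangle\le C\delta b\operatorname{Lip}F$.*

*(c) Under an $\varepsilon$-noisy policy, $\langle\omega\rangle\le C\delta$. Under ER$(p)$ with $0<p\le 1$, $\langle\sum_j(1+|w_j|)^{-3/2}\rangle\le C\delta$.*

**Theorem 1.** *Under any $\varepsilon$-noisy policy and for $\delta\le1/2$, almost surely $b\le C/L$. Consequently every agent $j$ has*
$$\liminf_{T\to\infty}\frac{R^s_{ij}(T)}{R^0_i(T)}\ge1-\frac CL,\qquad \limsup_{T\to\infty}\frac{R^c_{ij}(T)}{R_i^0(T)}\le\frac CL .$$

**Remark 1.** The theorem covers any rule for choosing neighbors, including that of [9], once each link is flipped independently with probability $\varepsilon$. Some noise condition is needed. By Lemma 1(b), two agents that listen to nobody eventually never pick $i$ together. A third agent that hears each of them with probability $3/4$ gets at least $(3/2-o(1))\Psi/\Delta^2$ samples. By Lemma 1(a), it stops picking $i$.

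**Remark 2.** The following heuristic explains the logarithm and is not used in the proofs. The lowest $w_j$ ranges over depths of order $1/\delta$. Two agents at distance $D$ therefore disagree in a fraction of order $\delta D$ of the steps, and their distance changes only then. The time spent near distance $D$ is thus proportional to $dD/D$, which gives equal weight to each of the $L$ scales between 1 and $1/\delta$. Only the top scale yields an appreciable saving.

## IV. The Exact Value of Erdős–Rényi Communication

Under ER$(p)$, each agent that does not pick $i$ receives the sample independently with probability $q_a$, where
$$q_m\triangleq1-(1-p)^m=\cos^2\theta_m .$$
In Lemmas 3–5, $p\in(0,1)$ is fixed and $\delta\to0$. Call $g$ *negligible* if $\langle|g|\rangle=o(\delta)$, and write $g\approx g'$ if $g-g'$ is negligible. By Theorem 1 and Lemma 2(c), both $\delta\,\mathbb I_{\{a<n\}}$ and $o(1)\,\omega$ are negligible.

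**Definition 3.** A step is *regular*, with parameter $K$, if $a<n$ and
$$K(1+D_{a-1})\le D_a,\qquad KD_a\le D_{a+1},\qquad KD_a\le1/\delta .$$

At a regular step the agents that pick $i$ form a tight cluster. The next agent is far above them, and the others are farther still.

**Lemma 3.** *If $K=K(\delta)\to\infty$ slowly enough, the following are negligible for $1\le m<n$:*

*(a) $\omega\,\mathbb I_{\{\text{not regular}\}}$, and hence also $\mathbb I_{\{a<m\}}/(1+D_m)$;*

*(b) $\zeta_m\triangleq\big[(1+|w_1|)^{-2}+(1+|w_{m+1}|)^{-2}\big]/(1+D_m)$;*

*(c) the $E_u$-expected distance between $w+Ze$ and its increasing rearrangement.*

Two kinds of test functions produce the constant (1). Let $\kappa_m\triangleq\sin\theta_m\cos\theta_m/(2\theta_m)$. Let $g_m$ be the convex $C^1$ function that vanishes on $(-\infty,0]$, is affine on $[1,\infty)$, and satisfies
$$g_m''(z)=\frac{2\kappa_m}{q_m+(1-q_m)(1-z)^2},\qquad 0<z<1. \tag{2}$$
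Integration gives $g_m'(1)=1$. In ranked coordinates define
$$F_m\triangleq(1+D_m)\,g_m\Big(\frac{-w_1}{1+D_m}\Big),\qquad H\triangleq\sum_{m=1}^{n-1}\frac{h(S_m)}{m(m+1)},$$
where
$$S_m\triangleq\sum_{j\le m}(w_{m+1}-w_j),\qquad h(x)\triangleq\int_1^{1/\delta}(x-\lambda)^+\frac{d\lambda}\lambda .$$
The $S_m$ are the Helmert contrasts of the ranked coordinates, and $D_m\le S_m\le mD_m$. The weights in $H$ make it differentiable where ranks change.

**Lemma 4.** *With $\beta\triangleq(n-a)(1-q_a)/n$,*
$$\mathcal LF_m\approx\kappa_m\,\omega\,\mathbb I_{\{a=m\}}-\delta,\qquad \mathcal LH\approx\frac{1-q_a}{2(a+1)}\,\omega-\delta L\beta .$$

**Lemma 5.** *$\langle\mathbb I_{\{a\le n-2\}}\rangle=o(1/L)$.*

**Theorem 2.** *Let the policy be ER$(p)$. Let $\gamma$ denote either the lower or the upper limit of $R^c_{ij}(T)/R^0_i(T)$ as $T\to\infty$.*

*(a) For $0\le p\le1$ and every gap, $R^s_{ij}(T)+R^c_{ij}(T)\sim R_i^0(T)$. Thus $\gamma$ is the fraction of self regret saved by communication.*

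*(b) For $0<p<1$, $\ \gamma\log(\sigma/\Delta_i)\to\Lambda_n(p)$ as $\Delta_i/\sigma\to0$.*

*(c) For $0<p<1$, $\ 1-\gamma\to1/(1+(n-1)p)$ as $\Delta_i/\sigma\to\infty$.*

The constant $\Lambda_n(p)$ does not depend on the noise law, on $\alpha$, or on the other options. For example,
$$\Lambda_2(p)=\frac12\sqrt{\frac p{1-p}}\arccos\sqrt p,\qquad \Lambda_2(\tfrac12)=\frac\pi8,\qquad \Lambda_3(\tfrac12)=\frac{3\pi}8+\frac{\pi}{6\sqrt3}.$$

The theorem also yields, for small gaps, the fall and rise of the self regret reported in [9].

**Corollary 1.** *Fix $0<p<p'<1$. If $\Delta_i/\sigma$ is small enough, then for all large $T$ the self regrets under the corresponding ER policies satisfy*
$$R^s_{ij}(T;p')<R^s_{ij}(T;p)<\min\{R^s_{ij}(T;0),\,R^s_{ij}(T;1)\}.$$

## V. Conclusion

With common rewards, redundancy is a leading order effect at every edge probability. For options that are hard to distinguish from the best one, noisy communication makes UCB agents explore together, and (1) gives the saving that remains on ER graphs.

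The results let $T\to\infty$ first and then $\Delta/\sigma\to0$, with $n$ and $p$ fixed. They are not uniform in $n$ or $p$, and for large groups the regime requires very small gaps. For a fixed gap we bound the upper and lower limits in $T$ but do not prove that they coincide.

## Appendix

### A. Reduction to Interacting Random Walks

**Proof of Lemma 1.** In this proof $i$ ranges over all options.

*Strong laws.* This part adapts the single agent arguments of [2]–[4]. Whether a reward is received is decided independently of its value, so the successive samples of $i$ held by $j$ are i.i.d. A union bound over the count gives
$$P\Big(|\widehat X_{ij}^t-\mu_i|>\sqrt{\Psi(t)/N_{ij}(t)}\Big)\le2(t+1)\,t^{-\alpha/(2\nu\sigma^2)},$$
which is summable. Outside these events, picking $i\neq *$ requires $Q_{ij}^t\ge Q_{*j}^t\ge\mu_*$, and hence $N_{ij}(t)\le4\Psi(t)/\Delta_i^2$. This gives the bound involving $Y$.

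There are therefore $O(\log t)$ suboptimal picks up to round $t$, and eventually $0\le Q_{*j}^t-\mu_*\le t^{-2/5}$. Agent $j$ picks $*$ in some round of $[t/2,t]$, and in that round $Q_{ij}\le\mu_*+o(1)$. This forces $N_{ij}\to\infty$. Hence $A_{ij}/N_{ij}\to\Delta_i$ and $N_{ij}(t)\ge(1-o(1))\Psi(t)/\Delta_i^2$.

For large $t$ and $i\ne *$ we have $Q_{ij}^t-\mu_*=\big(\sqrt{\Psi(t)}-\sqrt{\tau_{ij}(t)}\big)/\sqrt{N_{ij}(t)}$, with $N_{ij}(t)=O(\log t)$. So, eventually:

- (P1) $j$ picks $i\ne *$ in round $t+1$ only if $\tau_{ij}(t)\le\Psi(t)$.
- (P2) $j$ picks $*$ in round $t+1$ only if $\tau_{ij}(t)>\Psi(t)-t^{-1/3}$ for all $i\neq *$.

Since $\tau_{ij}\sim\Delta_i^2N_{ij}$, (P1) completes (a).

*Thresholds are separated.* We claim that for all large $t$:

- the thresholds $\tau_{ij}(t)$ of distinct pairs $(i,j)$ with $i\neq *$ differ by more than $t^{-1/4}$;
- a threshold updated in round $t$ differs from $\Psi(t)$ by more than $t^{-1/4}$.

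Every threshold is updated infinitely often, so it suffices to check each difference when it is updated. Condition on the past and on the graph of round $t$. With one exception, each updated difference is a quadratic in a fresh reward whose leading coefficient has modulus at least $\sigma^2/N^2$. Here $N=O(\log t)$ is the largest count involved.

The density is bounded, so this difference has modulus at most $t^{-1/5}$ with conditional probability $O(t^{-1/10}\log t)$. Only $O(\log t)$ rounds up to $t$ contain updates, so these probabilities have a finite sum. The conditional Borel–Cantelli lemma applies.

The exception is two agents $j,k$ with equal counts that receive the same sample. Then
$$\tau_{ij}-\tau_{ik}=(A_{ij}-A_{ik})(2\Delta_i+o(1)).$$
The differences $A_{ij}-A_{ik}$ and $N_{ij}-N_{ik}$ have not changed since the last round $t'$ in which exactly one of the two received a sample of $i$. If there are infinitely many such rounds, the previous case at $t'$ gives $|\tau_{ij}-\tau_{ik}|>t^{-1/5}/2$ for large $t$. Otherwise $A_{ij}-A_{ik}$ is eventually constant. The constant is nonzero, because this difference has a continuous conditional law initially and at each change. The claim follows.

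*Bursts.* Suppose that all agents pick $*$ in a late round $t$ and that somebody does not in round $t+1$. By (P1) and (P2), the smallest threshold $s=\tau_{ij}(t)$ lies in $[\Psi(t)-2t^{-1/3},\Psi(t)]$.

The ensuing run of rounds with suboptimal picks has length $O(\log t)$, so $\Psi$ stays in $[s,s+3t^{-1/3}]$ throughout it. By the claim, every other threshold value present during the run is farther than $t^{-1/4}/2$ from $s$. By (P1) and (P2), $i$ is then the only suboptimal option picked in the run, and it is picked exactly by the agents $k$ with $\tau_{ik}\le s$. The run ends when all thresholds exceed $s$.

The levels $s$ of successive runs increase to infinity. So eventually $s=2\sigma\Delta_i\,\ell(u)$ during each run of option $i$, which proves (b).

*Increments.* Let $x=\Delta-\sigma\xi$ be $\mu_*$ minus the new sample. For an agent that receives it,
$$\frac{(A+x)^2}{N+1}-\frac{A^2}N=\frac{2Ax+x^2-A^2/N}{N+1}=2\Delta x-\Delta^2+o(1)(1+x^2).$$
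Since $2\Delta x-\Delta^2=2\sigma\Delta Z$, this proves (c). ∎

**Proof of Lemma 2.** (a) We have $\sum_{u<U}|r(u)|=o(U)$ and $|\Gamma(w+Ze)-w|\le C|Z|$. The first statement follows from Lemma 1(c) and the strong law for martingales. In the same way,
$$V_j(U)=\delta\sum_{u<U}E_ue_j+o(U). \tag{3}$$

Under ER$(p)$, $E_ue_j\le E_ue_k$ at every late step with $w_j>w_k$. Apply (3) from the last step before $U$ at which $w_j\le w_k$, or from step 0 if there is none. This gives $V_j(U)-V_k(U)\le o(U)$ for all $j,k$. Also,
$$0\le\ell(U)-\min_jV_j(U)\le\max_{j,\;v\le U}\big(V_j(v)-V_j(U)\big)=o(U)$$
by (3). Hence $w(U)=o(U)$.

(b) By (3), $\ell(U)$ and $|w_j(U)|$ are at most $\delta U+o(U)$. Up to the errors $r$, the increments of $\ell$ are $(\min(w+Ze))^+$. Hence each term on the right of
$$\mathcal BF=\mathcal LF+E_u\big[F(w+Ze)-F(\Gamma(w+Ze))\big]-\delta\,\nabla F\cdot E_ue$$
has average at most $C\delta\operatorname{Lip}F$.

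If $F$ is shift invariant, the middle term vanishes. The last term vanishes when $a=n$, since $\nabla F\cdot\mathbf 1=0$. Under ER$(p)$ the first term has average zero.

(c) We use the following fact here and later. Let $F$ be convex. Suppose that, on an event for $e$ of conditional probability at least $c$, the map $s\mapsto F(w+se)$ has second derivative at least $M$ for $|s|\le1$. Then $\mathcal BF\ge c'M$, because the bounded density gives $E\min(Z^2,1)\ge c$.

Take $F=\sum_{j\ne k}(1+w_j^2+w_k^2)^{1/2}$ at a step with $a<n$. With probability at least $\varepsilon$ we have $e_1=e_{a+1}=1$. The term $(1,a+1)$ then has second derivative
$$\frac{2+D_a^2}{\big(1+(w_1+s)^2+(w_{a+1}+s)^2\big)^{3/2}}\ge c\,\omega\qquad(|s|\le1),$$
because $w_1\le0<w_{a+1}$. Now apply (b). For the second bound, apply (b) to $\sum_j\phi(w_j)$, where $\phi''(x)=(1+|x|)^{-3/2}$. ∎

### B. The Herding Bound

**Proof of Theorem 1.** Let $G_j=w_j-\min w$ and $J=w_1+Z-\min(w+Ze)$. Since $e_1=1$, we have $J=(Z-\min_{j:e_j=0}G_j)^+$. Thus $0\le J\le Z\,\mathbb I_{\{Z>D_a\}}$, and $E_uJ^2\le C\omega$. Passing from $w$ to $w+Ze$ replaces $G_j$ by
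$$G_j-(1-e_j)Z+J .$$

Apply Lemma 2(a) to the nonnegative function $\sum_jG_j$. An agent that does not pick $i$ misses the sample with probability at least $\varepsilon^{n-1}$, so
$$\varepsilon^{n-1}\delta b\le\delta\Big\langle\sum_j(1-E_ue_j)\Big\rangle\le n\langle E_uJ\rangle. \tag{4}$$

Next let
$$k(x)=\int_0^x\log^+\frac1{\delta(1+y^+)}\,dy,\qquad x\in\mathbb R.$$
This function is nondecreasing, is bounded on $[0,\infty)$, and satisfies $|k''(x)|\le1/(1+|x|)$. Consider the increments of the terms of $F=\sum_jk(G_j)$.

- The lowest agent contributes $k(J)\ge LJ-J^2/2$.
- Any other agent with $e_j=1$ contributes a nonnegative amount.
- An agent with $e_j=0$ has $G_j\ge D_a$ and contributes at least $k(G_j-Z)-k(G_j)$. The mean of this over $Z$ is at least $-\delta k'(G_j)-C/(1+G_j)$. This is at least $-C\omega$, because $\log^+x\le x$.

Hence $\mathcal LF\ge L\,E_uJ-C\omega$. Since $F$ is bounded, $\langle\mathcal LF\rangle=0$. Lemma 2(c) gives $\langle E_uJ\rangle\le C\delta/L$, and (4) gives $b\le C/L$.

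By Lemma 1(a), the number of steps up to round $T$ lies between $(1-o(1))\Psi(T)/\Delta^2$ and $(n+o(1))\Psi(T)/\Delta^2$. Its ratio to $\Psi(T)$ is dominated by an integrable variable. Agent $j$ picks $i$ at every late step with $a=n$. Both regret bounds now follow from Fatou's lemma. ∎

### C. The Exact Constant

**Proof of Lemma 3.** We first fix $K\ge 1$.

(a) Apply the second part of Lemma 2(b) to
$$F=\sum_{j,k,l}\big(1+(w_j-w_k)^2+(w_l-w_k)^2\big)^{1/2}.$$
Let $a<n$, and suppose that the first or the second inequality of Definition 3 fails. Take $(j,k)=(a+1,1)$, with $l=a$ in the first case and $l=a+2$ in the second. Put $y=w_l-w_1$. Then $1+y$ and $1+D_a$ are within a factor $2K$ of each other.

With probability at least $c$, agent $a+1$ is the only one to miss the sample. The chosen term then has second derivative
$$\frac{1+y^2}{(1+(D_a-s)^2+y^2)^{3/2}}\ge cK^{-2}\omega\qquad(|s|\le1).$$
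These steps therefore contribute at most $CK^2\delta b$ to $\langle\omega\rangle$. Steps that violate the third inequality have $\omega\le K\delta$ and contribute at most $K\delta b$.

For $a<m$, the quantity $1/(1+D_m)$ is always at most $\omega$, and it is at most $2\omega/K$ at regular steps.

(b) If $D_m>K$ or $w_1<-2K$, then $\zeta_m\le K^{-1/2}\sum_j(1+|w_j|)^{-3/2}$. By Lemma 2(c), these steps contribute at most $C\delta K^{-1/2}$.

The remaining steps have $D_1\le K$ and $w_1\ge-2K$. Choose $c_0>0$ such that $P(c_0\le Z\le1/c_0)\ge c_0$ for all $\delta\le1$, and let $k=\lceil4K/c_0\rceil+1$. Starting from such a step, with conditional probability at least $(c_0p^n)^k$, there are $k$ consecutive steps with $e=\mathbf 1$ and $Z\in[c_0,1/c_0]$.

On that event the errors $r$ are $o(1)$, and $\ell$ must increase. By Lemma 1(b), one of the next $k$ steps then has $a=1$ and $D_1\le K+1$. The martingale strong law, applied along each residue class modulo $k$, gives
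$$\langle\mathbb I_{\{D_1\le K,\;w_1\ge-2K\}}\rangle\le C_K\langle\mathbb I_{\{a=1,\;D_1\le K+1\}}\rangle\le C_K'\,\delta b .$$
The last inequality is the estimate of (a) with parameter $K+2$.

(c) Let $M_m$ be the mean of the $m$ lowest coordinates. The function $m(M_n-M_m)$ is convex and shift invariant. For $y=w+Ze$ with increasing rearrangement $y^\uparrow$, the nonnegative variable inside the expectation defining $\mathcal B$ is $\sum_{j\le m}(y_j-y_j^\uparrow)$. Lemma 2(b) bounds its average by $C\delta b$. Taking differences in $m$ bounds each coordinate.

Since $b\le C/L$, all the claims follow when $K\to\infty$ slowly enough. ∎

**Proof of Lemma 4.** Both $F_m$ and $H$ are unchanged by $\Gamma$, since $F_m$ vanishes when $\min w\ge0$ and $H$ is shift invariant.

*The function $F_m$.* Write $g=g_m$, $x=-w_1$ and $\rho=1+D_m$. Then $F_m=f(x,\rho)$, where
$$f(x,\rho)=\max_{0\le z\le1}\big[g'(z)x+(g(z)-zg'(z))\rho\big]$$
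is convex and Lipschitz on $\mathbb R^2$ and equals $\rho g(x/\rho)$ for $\rho>0$. By Lemma 3(c) we may ignore changes of rank. So
$$\mathcal LF_m\approx E_u[\phi(Z)-\phi(0)],\qquad \phi(s)=f\big(x-s,\ \rho-(1-e_{m+1})s\big).$$

The linear part $\delta E_u\phi'(0)$ is always $O(\delta)$. It equals $-\delta$ if $a=n$ and $w_{m+1}\le-1$. The other steps have frequency at most $b+C\delta=o(1)$. So the linear part is $\approx-\delta$.

For the remainder, let $(x_s,\rho_s)$ be the argument of $f$ in $\phi(s)$, and let $z_s=x_s/\rho_s$. Where $\rho_s>0$,
$$\phi''(s)=g''(z_s)\,\big(1-(1-e_{m+1})z_s\big)^2/\rho_s . \tag{5}$$
The remainder $\phi(Z)-\phi(0)-Z\phi'(0)$ is at most $CZ^2/\rho$. This follows from (5) if $|Z|\le\rho/2$, and from the Lipschitz bound otherwise. There are three cases.

- Let $a>m$. Then $e_{m+1}=1$ and $x-\rho=|w_{m+1}|-1$. The remainder vanishes unless $|Z|\ge|w_{m+1}|-1$, so its mean is at most $C\zeta_m$.
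- Let $a<m$, or let $a=m$ at a step that is not regular. The bound $C/\rho$ is negligible by Lemma 3(a).
- Let $a=m$ at a regular step, so that $1/\rho=\omega$ and $\rho\ge K$. For $|s|<\min(\sqrt\rho,|w_1|,w_{m+1})$ we have $0<z_s<1$, $z_s=z_0+o(1)$ and $\rho_s\sim\rho$. By (2) and (5), $E_u\phi''(s)=(2\kappa_m+o(1))\omega$ there. Larger values of $|Z|$ contribute at most $o(1)\omega+C\zeta_m$. Since $EZ^2\to1$, the mean remainder is $(\kappa_m+o(1))\omega+O(\zeta_m)$.

This proves the first formula.

*The function $H$.* We have $S_m/(m(m+1))=M_{m+1}-M_m$ and $S_m-S_{m-1}=m(w_{m+1}-w_m)\ge0$. Hence for $\lambda>0$,
$$H_\lambda\triangleq\sum_{m=1}^{n-1}\frac{(S_m-\lambda)^+}{m(m+1)}=\max_{1\le k\le n}\Big[M_n-M_k-\frac\lambda k+\frac\lambda n\Big]=M_n+\frac\lambda n-\min_{I\ne\emptyset}\frac{\lambda+\sum_{j\in I}w_j}{|I|}.$$
So $H_\lambda$ is convex. Put $S_0=0$ and $S_n=\infty$. If $S_{k-1}<\lambda<S_k$, the minimizing set is unique and consists of the $k$ lowest agents. Thus $H_\lambda$ is differentiable at a given $w$ for all but finitely many $\lambda$. It follows that $H=\int_1^{1/\delta}H_\lambda\,d\lambda/\lambda$ is convex and $C^1$. We evaluate the two parts of $\mathcal LH=\delta\nabla H\cdot E_ue+\mathcal BH$.

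The quantity $-\nabla H_\lambda\cdot E_ue$ is the mean of $E_ue_j$ over the $k$ lowest agents minus its mean over all agents. It lies in $[0,\beta]$, and it equals $\beta$ for $\lambda<S_a$. Therefore
$$0\le L\beta+\nabla H\cdot E_ue\le\log^+(2\omega/\delta)\le\mathbb I_{\{a<n\}}\sqrt{2\omega/\delta}.$$
By Cauchy–Schwarz, the right side has average $O(\sqrt b)=o(1)$. So $\delta\nabla H\cdot E_ue\approx-\delta L\beta$.

Write $S_m(s)$ for $S_m$ evaluated at $w+se$, after ranking. The map $s\mapsto H(w+se)$ is $C^1$ and piecewise $C^2$, with second derivative
$$\sum_m\frac{h''(S_m(s))\,S_m'(s)^2}{m(m+1)},\qquad h''(x)=\frac{\mathbb I_{\{1<x<1/\delta\}}}x. \tag{6}$$
If $S_m'(s)\ne0$, some agent with $e_j=0$ is among the lowest $m+1$ at $s$, and so $S_m(s)\ge D_a-|s|$. Hence (6) is at most $C(1+|s|)\omega$. In particular $\mathcal BH\le C\omega$, which disposes of the steps that are not regular.

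Consider a regular step and $|s|\le\sqrt K$. The agents $1,\dots,a$ remain lowest, and agent $a+1$ keeps its rank. In (6), the terms with $m<a$ vanish and those with $m>a$ are $O(\omega/K)$. Moreover,
$$S_a(s)=(1+o(1))\,aD_a\in(1,1/\delta),\qquad S_a'(s)=-a(1-e_{a+1}).$$
So (6) has mean $\big((1-q_a)/(a+1)+o(1)\big)\omega$. Values $|Z|>\sqrt K$ contribute $o(1)\omega$. Thus $\mathcal BH\approx(1-q_a)\omega/(2(a+1))$. ∎

**Proof of Lemma 5.** There is nothing to prove for $n=2$. For $n\ge 3$ we apply the previous computation to the lowest $n-1$ agents, weighted by a cutoff that requires the top agent to be far away.

*The test function.* Let $S=S_{n-1}=n(\max w-M_n)$. This function is convex and shift invariant, and $\nabla S\cdot E_ue=-a(1-q_a)\mathbb I_{\{a<n\}}$. Put
$$H^-=H-\frac{h(S)}{n(n-1)},\qquad \Phi=H^--\sum_{m\le n-2}\frac{F_m-F_{n-1}}{\kappa_m}.$$
The function $H^-$ depends only on differences among the lowest $n-1$ coordinates. Since $|F_m-(-w_1)^+|\le1+D_m$, we have
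$$|\Phi|\le C(LS_{n-2}+1+S).$$

The function $h(S)$ is convex and $0\le h'\le L$. So $\mathcal Lh(S)\ge-\delta La(1-q_a)\mathbb I_{\{a<n\}}$. For $a<n$,
$$\beta-\frac{a(1-q_a)}{n(n-1)}=(1-q_a)\frac{n-1-a}{n-1}.$$
Lemma 4 therefore gives
$$\mathcal L\Phi\le C\omega\,\mathbb I_{\{a=n-1\}}-c\,\delta L\,\mathbb I_{\{a\le n-2\}}+\text{a negligible term}. \tag{7}$$

*The cutoff.* Fix a rational $\eta\in(0,1/4)$. Let $\psi$ be a smooth nondecreasing function equal to 0 below $1-2\eta$ and to 1 above $1-\eta$. Put $\chi=\psi(\log(1+S)/L)$. As a function of $S$,
$$|\chi'|\le\frac{C_\eta}{L(1+S)},\qquad|\chi''|\le\frac{C_\eta}{L(1+S)^2}.$$
The product $\chi\Phi$ is Lipschitz and unchanged by $\Gamma$. Writing $d$ for the increment from $w$ to $w+Ze$,
$$\mathcal L(\chi\Phi)=\chi\mathcal L\Phi+\Phi\,E_ud\chi+E_u[d\chi\,d\Phi]. \tag{8}$$
We show that the last two terms are negligible. They vanish when $a=n$, so let $a<n$. Then $1/(1+S)\le\omega$.

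Taylor's formula and $|E_udS|\le C\delta+\mathcal BS$ give
$$|\Phi\,E_ud\chi|\le C_\eta\Big[\delta\,\mathbb I_{\{a<n\}}+\mathcal BS+\frac{S_{n-2}}{(1+S)^2}+\frac\omega L\Big].$$
The first and last terms are negligible, and $\langle\mathcal BS\rangle\le C\delta b$. The third term is always at most $\omega$. At regular steps it is $O(\omega/K)$, because either $a=n-1$ and $S_{n-2}\le CS/K$, or $a\le n-2$ and $1/(1+S)\le2\omega/K$.

Next,
$$|d\chi|\le\frac{C_\eta|Z|(1+|Z|)}{L(1+S)},\qquad|d\Phi|\le C|Z|+|dH^-|,\qquad|dH^-|\le CL|Z|.$$
So $E_u|d\chi\,d\Phi|\le C_\eta/(1+S)$. By Lemma 3(a), this is negligible except possibly at regular steps with $a=n-1$. At those steps $dH^-=0$ unless $|Z|>\sqrt K$, and so $E_u|d\chi\,d\Phi|=o(1)\omega$.

Averaging (8) and using (7), we obtain, with $c$ and $C$ independent of $\eta$,
$$c\,\delta L\,\langle\chi\,\mathbb I_{\{a\le n-2\}}\rangle\le C\langle\chi\,\omega\,\mathbb I_{\{a=n-1\}}\rangle+o(\delta). \tag{9}$$

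*Conclusion.* Let $h_\eta$ be the convex $C^1$ function with $h_\eta(0)=h_\eta'(0)=0$ whose second derivative is $1/x$ on $[\delta^{2\eta-1}/2,\,2/\delta]$ and zero elsewhere. The function $h_\eta(S)$ is convex and shift invariant, with Lipschitz constant at most $C(\eta L+1)$.

At a regular step with $a=n-1$ and $\chi>0$ we have $\delta^{2\eta-1}\le1+S\le1/\delta$. The top agent misses the sample with probability $1-q_{n-1}$, so $\mathcal Bh_\eta(S)\ge c\,\omega$ at such a step. By Lemmas 2(b) and 3(a), the right side of (9) is at most
$$C(\eta L+1)\delta b+o(\delta)\le C\eta\delta+o(\delta).$$

Finally, $(1-\chi)\mathbb I_{\{a<n\}}\le\delta^{\eta-1}\omega$, which has average at most $C\delta^\eta=o(1/L)$. Hence $\limsup_{\delta\to0}L\langle\mathbb I_{\{a\le n-2\}}\rangle\le C\eta$, and $\eta$ is arbitrary. ∎

**Proof of Theorem 2.** (a) After $U$ steps, (3) and the martingale strong law give $N_{ij}=V_j(U)/\delta+o(U)$. By Lemma 2(a), the counts of any two agents differ by $o(U)=o(\log T)$. An agent that picks $i$ at the last step up to $T$ has count at most $(1+o(1))\Psi(T)/\Delta^2$. With Lemma 1(a), this gives $N_{ij}(T)\sim\Psi(T)/\Delta^2$ for all $j$. Dominated convergence proves (a).

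Now count the samples of $i$ that agents receive without picking it, summed over all agents, and divide by $n\Psi(T)/\Delta^2$. By the above and the martingale strong law, every limit point of this ratio has the form
$$\frac{\langle(n-a)q_a\rangle}{\langle a+(n-a)q_a\rangle}. \tag{10}$$
By symmetry, the ratio has expectation $R^c_{ij}(T)/R^0_i(T)$. It is dominated by an integrable variable. By Fatou's lemma in both directions, it suffices to evaluate (10).

(b) Averaging the first formula of Lemma 4 gives $\langle\omega\,\mathbb I_{\{a=m\}}\rangle=\delta/\kappa_m+o(\delta)$. Averaging the second then gives
$$L\langle\beta\rangle\to\sum_{m=1}^{n-1}\frac{1-q_m}{2(m+1)\kappa_m}=\sum_{m=1}^{n-1}\frac{\theta_m\tan\theta_m}{m+1}.$$
By Lemma 5, $\langle\beta\rangle=(1-q_{n-1})b/n+o(1/L)$. By Lemma 5 and Theorem 1, (10) equals $q_{n-1}b/n+o(1/L)$. Since $q_{n-1}/(1-q_{n-1})=\cot^2\theta_{n-1}$ and $L\sim\log(\sigma/\Delta)$, this proves (b).

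(c) Apply Lemma 2(a) to $F=(-\min w)^+$. Its increment is at most $Z^-$, and $EZ^-\le1$. If $w_1\le-\delta/2$ and $Z\ge\delta/2$, it falls by at least $\delta/2$. Hence $\langle\mathbb I_{\{w_1\le-\delta/2\}}\rangle\le C/\delta$ for large $\delta$.

If a late step has $w_1>-\delta/2$ and $|Z-\delta|\le\delta/4$, then $\ell$ increases and the next step has $a=1$. So $\langle\mathbb I_{\{a\ge2\}}\rangle\le C/\delta+16/\delta^2$. Therefore (10) tends to $(n-1)p/(1+(n-1)p)$. ∎

**Proof of Corollary 1.** With $x=1/(1-p)$,
$$\Lambda_n(p)=\sum_{m=1}^{n-1}\frac{\theta_m\cot\theta_m}{m+1}\cdot\frac{x^{n-1}-1}{x^m-1}.$$
In each term the first factor is positive and strictly increasing in $p$, and the second is positive and nondecreasing. So $0<\Lambda_n(p)<\Lambda_n(p')$. The saving at $p=0$ is zero. By Theorem 2, it remains to show that the saving at $p=1$ is $o(1/L)$.

For $p=1$ all counts are equal and the differences $A_{ij}-A_{ik}$ never change. Hence $w_j-w_k\to(A_{ij}(0)-A_{ik}(0))/\sigma$. Let $W$ be the range of the $n$ initial noise values for option $i$. Every late step with $a<n$ has $|w_1|\le W+1$, so Lemma 2(c) gives $b\le C(2+W)^{3/2}\delta$. The ratio (10) is at most $b$. Taking expectations gives $\gamma\le C\delta=o(1/L)$. ∎
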